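# A Nearly Tight Conditional Lower Bound on the Costs in Minsum Formulations of Quadratic Bottleneck Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Punnen and Zhang showed that a quadratic bottleneck problem on $m$ elements can be solved as one quadratic minsum problem with the same feasible solutions, and remarked that the new costs tend to be exponentially large. Suitable 0–1 costs always exist, and integer costs of $O(m^2)$ bits are easy to compute. We prove that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial time algorithm can always produce suitable integer costs of $m^{2-\epsilon}$ bits, for any $\epsilon>0$. This holds for spanning trees of complete graphs, for assignments, and for subsets of a given cardinality. Under the same assumption, the bound extends to optimum-preserving reduction of the integer coefficients of a 0–1 quadratic program when no variables are added. For a linear bottleneck problem on independent sets, we obtain a tight bound of $\Omega(m)$ bits assuming only $\mathrm P\ne\mathrm{NP}$.

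**Keywords:** combinatorial optimization; bottleneck problems; quadratic optimization; cost reduction; lower bounds

## 1. INTRODUCTION

Consider a ground set $E$ with $m$ elements, a family $\mathfrak F$ of feasible subsets with at least two elements each, and a cost $f(\{x,y\})\ge 0$ for every pair of elements. The quadratic bottleneck problem (QBP) asks us to

$$\underset{S\in\mathfrak F}{\text{Minimize}}\quad g(S)=\max_{\{x,y\}\subseteq S}f(\{x,y\}).$$

For a second cost function $h$ on pairs, the quadratic minsum problem (QSP) asks us to

$$\underset{S\in\mathfrak F}{\text{Minimize}}\quad h(S)=\sum_{\{x,y\}\subseteq S}h(\{x,y\}).$$

We call $h$ *exact* for a QBP instance if every optimal solution of the QSP is optimal for the QBP. Throughout, $h$ takes integer values of either sign, and $\|h\|$ is their largest absolute value.

Minsum formulations of linear bottleneck problems were studied by Krarup and Pruzan [10] and, for the traveling salesman problem, by Kabadi and Punnen [8]. Punnen and Zhang [14, Theorem 12] gave a condition under which $h$ is exact for a QBP. They noted that the costs needed to meet it often grow exponentially, which limits its use. The condition does not itself force this growth. It only concerns minimum values, and $h$ may be tailored to the instance. It is therefore natural to ask whether a better construction keeps the costs small.

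Related questions arise in preprocessing. Frank and Tardos [5] reduce arbitrary linear costs to polynomially many bits while preserving the order of all 0–1 solutions. Jansen, Roy, and Włodarczyk [7] proved compression lower bounds for problems that prescribe an exact total weight. They also showed that, for vertex cover in bipartite graphs, weights at most the number of nodes preserve the optimal solutions, whereas preserving the order of all minimal solutions requires exponential weights. Mücke, Gerlach, and Piatkowski [12] gave methods that lower the precision of a quadratic unconstrained binary optimization (QUBO) instance while preserving an optimum. In our setting small exact costs always exist, so a lower bound must come from the difficulty of finding them. We know of no earlier exponential bound of this kind.

In this article we show that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial time construction of exact costs needs more than $m^{2-\epsilon}$ bits on infinitely many instances, for each $\epsilon>0$. The obvious construction uses $\binom m2$ bits. Our bound concerns a single QSP on the original system $(E,\mathfrak F)$, as in [14]. We first prove a simpler linear version under $\mathrm P\neq\mathrm{NP}$, then treat the quadratic case, and finally derive consequences for QUBO and vertex cover.

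We write $[k]=\{1,\dots,k\}$ and take logarithms to base 2. P/poly is the class of problems with Boolean circuits of polynomial size. If it contains NP, the polynomial hierarchy collapses [9].

## 2. EXACT COSTS AND THE MAIN THEOREM

We begin with some elementary upper bounds.

**LEMMA 1:** For every QBP instance:

(a) there is an exact $h$ with values in $\{0,1\}$;

(b) an exact $h$ with $\|h\|<2^{\binom m2}$ can be found in polynomial time;

(c) two successive QSPs with costs of $O(m\log m)$ bits suffice to find an optimal solution.

**PROOF:** For (a), assign 1 to the pairs whose cost exceeds the optimal value and 0 to the others.

For (b), sort the pairs by $f$ and assign $2^{i-1}$ to the $i$th pair. If $g(S)>g(T)$, then $S$ contains a pair that comes after all pairs of $T$, so $h(S)>h(T)$.

For (c), cut the sorted list into at most $m$ blocks of at most $m$ consecutive pairs. Assigning $m^{2j}$ to the pairs in block $j$ minimizes the index $j^*$ of the last block used. In the second QSP, assign 0 to earlier blocks, $2^{i-1}$ to the $i$th pair of block $j^*$, and $2^m$ to later blocks. □

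We consider three special cases from [14]:

- QBST, where $\mathfrak F$ consists of the spanning trees of $K_n$ and $m=\binom n2$;
- QBAP, where $\mathfrak F$ consists of the perfect matchings of $K_{n,n}$ and $m=n^2$;
- CQBP, where $\mathfrak F$ consists of all subsets of a given cardinality $r\geq 2$.

A *construction with $B(m)$ bits* is a family of circuits of size polynomial in $m$ with the following property. For all large $m$, it maps every instance with integer costs in $[0,m^2]$ to an exact $h$ with $\|h\|\le 2^{B(m)}$. Every polynomial time algorithm with this guarantee gives such a family. Since only the order of the costs $f$ matters, the restriction on their range loses nothing.

**THEOREM 2:** The following hold for each of QBST, QBAP, and CQBP.

(a) If there is a construction with $m^{2-\epsilon}$ bits for some $\epsilon>0$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

(b) If there is a construction with $m^2/(\log m)^c$ bits for every constant $c$, then every problem in NP has circuits of size $2^{O(\ell^\delta)}$ on inputs of length $\ell$, for every $\delta>0$.

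The proof is given in Section 4. The assumption in (a) cannot be weakened. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, small circuits can find the optimal value by binary search and output the 0–1 costs of Lemma 1(a).

Our reductions start from satisfiability. A *formula* on $\nu\ge3$ Boolean variables is a set of clauses, each on three distinct variables. There are
$$d=8\binom\nu3$$
possible clauses, so a formula is a string of $d$ bits. The letter $I$ always denotes a 3-element subset of $[\nu]$.

## 3. THE LINEAR CASE

In this section the elements are the nodes of a graph, and the feasible solutions are its independent sets of a given cardinality $r$. Both $f$ and $h$ are defined on single elements, and exactness has the same meaning as before. If there is no feasible solution, every $h$ counts as exact. Powers of two give exact costs of $m$ bits.

**THEOREM 3:** Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds an exact $h$ with $\|h\|\le2^{m/9}$ for all sufficiently large instances of this problem. This remains true for graphs whose nodes are partitioned into $r$ cliques.

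**PROOF:** Suppose there is such an algorithm. Let $\varphi$ be a formula with $\nu$ large, and put $s=d+19$. Take $2s$ distinct binary strings of equal length at most $\nu$. Index them in increasing lexicographic order as $\pi_{1,1},\pi_{1,2},\dots,\pi_{s,1},\pi_{s,2}$. Call a string *extendable* if it is a prefix of a satisfying assignment of $\varphi$.

Introduce the following variables:

- a selector $W\in[s]\times[2]$;
- for each $I$, a variable $T_I$ ranging over the assignments to $I$ that satisfy the clauses of $\varphi$ on $I$;
- for each $(t,i)\in[s]\times[2]$, a variable $Z_{t,i}\in\{*,+1,-1\}$, where $*$ means blank.

Let $r$ be the number of variables. The graph has one node for each value of each variable, so $8s\le m\le8s+d$. Join two values if they belong to the same variable or if together they violate one of these rules:

- The $T_I$ agree with one another and with $\pi_W$.
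- If $W=(t,i)$, the nonblank $Z$ variables are exactly $Z_{t,i}$ and, when $t>1$, $Z_{t-1,1}$ and $Z_{t-1,2}$.
- Any two nonblank $Z$ variables have the same sign.

A feasible solution thus consists of an index $(t,i)$, a satisfying assignment extending $\pi_{t,i}$, and a common sign $y$.

Give the value $W=(t,i)$ cost $3t-3+i$ and the value $Z_{t,i}=(-1)^t$ cost $3t$. All other costs are zero. The solution above has bottleneck value $3t-3+i$ if $y=(-1)^{t-1}$, and $3t$ otherwise. Hence the optimal solutions are those that use the first extendable string and the sign $(-1)^{t-1}$.

Let $h$ be the output of the algorithm. Put $w_{0,1}=w_{0,2}=0$ and
$$w_{t,i}=h\big(Z_{t,i}=(-1)^t\big)-h\big(Z_{t,i}=(-1)^{t-1}\big).$$
Suppose $\pi_{t,i}$ is the first extendable string. A minimizer of $h$ is bottleneck optimal, and reversing its sign $y$ gives a solution that is not. The reversal must therefore increase $h$, which means

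$$w_{t,i}>w_{t-1,1}+w_{t-1,2}.\tag{1}$$

If (1) held for every $(t,i)$, induction would give $w_{s,1}\ge2^s-1$. This is impossible, because $m/9<s-2$ and $|w_{s,1}|\le2\|h\|$. So we can find an index at which (1) fails, and its string is not the first extendable one.

We now apply the left set technique of Ogiwara and Watanabe [13].

**Algorithm 1** Prefix Pruning

1. Let the list $\Lambda$ contain only the empty string.
2. **for** $j=1,\dots,\nu$ **do**
3. $\quad$ Replace each member of $\Lambda$ by its two one-bit extensions.
4. $\quad$ **while** $|\Lambda|\ge2s$ **do** build the instance from the first $2s$ members, compute $h$, and delete a member at which (1) fails.
5. **end for**
6. Answer "yes" if some member of $\Lambda$ satisfies $\varphi$, and "no" otherwise.

The list always has fewer than $4s$ members. If $\varphi$ is satisfiable, the prefix of its lexicographically first satisfying assignment is the first extendable member and is never deleted. Thus Algorithm 1 decides satisfiability in polynomial time. □

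## 4. THE QUADRATIC CASE

The preceding argument does not carry over directly. A quadratic $h$ can put costs on pairs that link the sign $y$ to the satisfying assignment. These costs would enter (1), and we could not test the inequality without knowing that assignment. Costs linking $y$ to the selector could also favor the correct sign without any growth.

We therefore use many formulas. We first design an instance in which the linking costs can be eliminated from the inequalities. We then show that an efficient construction must satisfy all the inequalities at once.

### 4.1. Choice Problems

A *choice problem* has $V\ge2$ variables with finite domains, and a cost in $[0,M]$ for each pair of values of distinct variables. An assignment $A$ chooses a value $A_v$ for each variable $v$. Its *value* is the largest cost of a chosen pair. A function of assignments is *quadratic* if it has the form
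$$H(A)=H_0+\sum_vH_v(A_v)+\sum_{v<v'}H_{vv'}(A_v,A_{v'}),$$
where $H_0$ is an integer and the tables $H_v,H_{vv'}$ have integer entries.

**LEMMA 4:** Let $m\ge81V^2$ be a possible size for QBST, QBAP, or CQBP. A choice problem whose domains have size at most $m/(9V^2)$ can be transformed in polynomial time into an instance of that problem with $m$ elements. There is an injective map $A\mapsto S(A)$ into $\mathfrak F$, depending only on the domains, such that:

(a) $g(S(A))$ is the value of $A$, and every other feasible solution has $g(S)=M$;

(b) for every $h$, the function $H(A)=h(S(A))$ is quadratic, and the entries of its tables $H_{vv'}$ have absolute value at most $m^2\|h\|$.

**PROOF:** We specify disjoint sets $E_0,E_1,\dots,E_V\subseteq E$ and a set $S_v(a)\subseteq E_v$ for each value $a$ of each variable $v$. Each $S_v(a)$ contains a *marker* that belongs to no other $S_v(a')$. Put
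$$S(A)=E_0\cup\bigcup_vS_v(A_v).$$
Property (b) follows by grouping the pairs of $S(A)$ according to the sets that contain them.

We also *block* certain pairs, so that the sets $S(A)$ are precisely the feasible solutions with no blocked pair. Blocked pairs cost $M$. Markers of distinct variables inherit the costs of the choice problem, and all other pairs cost zero. This gives (a). In each case below, every pair containing an element outside $E_0\cup\dots\cup E_V$ is blocked.

*CQBP.* Take $r=V$ and $E_0=\emptyset$. Let $E_v$ be a copy of the domain of $v$, with $S_v(a)=\{a\}$. Block the pairs inside each $E_v$.

For the other two problems, $n\ge9V$. Put $s=\lceil n/(3V)\rceil$. Then $s^2\ge m/(9V^2)$ and
$$(V+1)(s+1)\le V(2s+1)\le n.$$
Label the values of each variable by distinct pairs $(i,j)\in[s]^2$.

*QBAP.* View a perfect matching as a permutation of $n$ points, whose elements are arcs and loops. For each $v$, reserve new points $o,x_1,\dots,x_s,z_1,\dots,z_s$. Let $E_v$ consist of the loops at the $x_i$ and $z_j$, the arcs $(o,x_i)$ and $(z_j,o)$, and the arcs $(x_i,z_j)$ for all labels $(i,j)$. Let $E_0$ consist of the loops at unreserved points.

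On the points reserved for $v$, a permutation with no blocked pair has one cycle $o\to x_i\to z_j\to o$ and fixes the rest. These arcs and loops form $S_v(i,j)$, with marker $(x_i,z_j)$.

*QBST.* For each $v$, reserve new nodes $o,x_1,\dots,x_s$. Let $E_0$ be a path through all unreserved nodes, and name $s+1$ of its nodes $z_0,\dots,z_s$. Let $E_v$ consist of the edges $oz_i$ and $x_iz_0$ for $i\in[s]$, and the edges $x_iz_j$ for all labels $(i,j)$. Block any two edges at a common reserved node. Within each $E_v$, also block $\{oz_i,x_iz_0\}$ for every $i$, and $\{oz_i,x_{i'}z_j\}$ whenever $i'\ne i$ and $j\ge1$.

In a spanning tree with no blocked pair, every reserved node is a leaf, so the tree contains $E_0$. If $o$ is attached to $z_i$, then $x_i$ is attached to $z_j$ for some label $(i,j)$, and every other $x_{i'}$ is attached to $z_0$. These edges form $S_v(i,j)$, with marker $x_iz_j$. □

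### 4.2. A Family of Instances

Let $q$ be a positive multiple of 3. Number the $q^2$ *cells* $(a,b)\in\mathbb Z_q\times[q]$ as follows. For $b,i\in[q]$, cell $t=(b-1)q+i$ is
$$(a_t,b_t)=(i-b \bmod q,\ b).$$
Consecutive cells share one coordinate. For a matrix $w$ indexed by the cells, write $w_t=w(a_t,b_t)$.

To each $t$ we attach vectors $P^t\in\{0,\pm1\}^{\mathbb Z_q}$ and $Q^t\in\{0,\pm1\}^{q}$. In the table, $a=a_t$, $b=b_t$, and $e_j$ is a unit vector.

| Case | $P^t$ | $Q^t$ | $(P^t)^{\mathsf T}wQ^t$ |
|---|---|---|---|
| $t=1$ | $e_a$ | $e_1$ | $w_1$ |
| $i=1,\ b\ge2$ | $e_a$ | $e_b-e_{b-1}$ | $w_t-w_{t-1}$ |
| $i=2$ | $e_a-e_{a-1}$ | $e_b$ | $w_t-w_{t-1}$ |
| $i\ge3$ | $e_a-e_{a-1}-e_{a-2}$ | $e_b$ | $w_t-w_{t-1}-w_{t-2}$ |

There are at most $3q$ distinct vectors $P^t$ and at most $2q$ distinct vectors $Q^t$. The pair $(P^t,Q^t)$ determines $t$. The product $P^t_aQ^t_b$ equals $+1$ at cell $t$, and every other cell at which it is nonzero comes before $t$ and has product $-1$.

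Put $L=d^2$. An *entry* is a tuple
$$k=(t,l,\alpha,\beta)\in[q^2]\times[L]\times\{\pm1\}^2.$$
Its *row* is $(Q^t,\alpha)$ and its *column* is $(P^t,l,\beta)$. An entry is determined by its row and column. Order the $N=4Lq^2$ entries lexicographically.

Assign the integers $1,\dots,N+q^2$, in increasing order, to the entries with $t=1$, then cell 1, then the entries with $t=2$, then cell 2, and so on. Write $\gamma(k)$ for the number given to entry $k$ and $\theta(t)$ for the number given to cell $t$. Put $M=N+q^2+1$.

Given a formula $\varphi_k$ for each entry $k$, we define a choice problem. Storing the formulas in a table, and selecting one by row and column, follows an idea used in kernelization lower bounds by Dell and Marx [4]. There are $V=\binom\nu3+7$ variables:

- $R$ is a row and $C$ is a column.
- For each $I$, $T_I$ is a row together with an assignment $\tau\in\{0,1\}^I$.
- For $j\in\mathbb Z_3$, $X_j$ is blank or a triple $(a,\sigma_1,\sigma_2)$, with index $a\in\mathbb Z_q$, $a\equiv j\pmod3$, and $\sigma_1,\sigma_2\in\{\pm1\}$.
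- For $j\in\mathbb Z_2$, $Y_j$ is blank or a pair $(b,\sigma_3)$, with index $b\in[q]$, $b\equiv j\pmod2$, and $\sigma_3\in\{\pm1\}$.

Every domain has size at most $6Lq$. Each requirement below involves only two variables, and a pair of values that violates one costs $M$.

(r1) $R$ and $C$ are the row and column of an entry.

(r2) The row in $T_I$ equals $R$. The assignments in $T_I$ and $T_{I'}$ agree on $I\cap I'$.

(r3) If the row in $T_I$ and the column $C$ determine an entry $k$, then the assignment in $T_I$ satisfies the clauses of $\varphi_k$ on $I$.

(r4) Let $C=(P,l,\beta)$. If $P_a\ne0$ for some $a\equiv j\pmod3$, which is then unique, $X_j$ has index $a$ and $\sigma_2=P_a\beta$. Otherwise $X_j$ is blank.

(r5) If $R=(Q,\alpha)$ and $X_j$ is nonblank, then $X_j$ has $\sigma_1=\alpha$.

(r6) Let $R=(Q,\alpha)$. If $Q_b\ne0$ for some $b\equiv j\pmod2$, which is then unique, $Y_j$ has index $b$. Otherwise $Y_j$ is blank.

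(r7) If $Y_0$ and $Y_1$ are both nonblank, their signs are opposite.

The remaining pairs have the following costs. The row and column of entry $k$ together cost $\gamma(k)$. An $X$ value $(a,\sigma_1,\sigma_2)$ and a $Y$ value $(b,\sigma_3)$ together cost $\theta(t)$ if $(a,b)$ is cell $t$ and $\sigma_1\sigma_2\sigma_3=-1$. Every other pair costs zero.

An assignment obeying (r1)–(r7) is specified by an entry $k=(t,l,\alpha,\beta)$, a satisfying assignment $u$ of $\varphi_k$, and a sign $y$. Its nonblank $X$ and $Y$ values are

$$(a,\alpha,P^t_a\beta)\ \text{ for }P^t_a\ne0,\qquad (b,Q^t_by)\ \text{ for }Q^t_b\ne0.\tag{2}$$

Denote this assignment by $A(k,u,y)$.

**LEMMA 5:** Suppose that $\varphi_k$ has exactly one satisfying assignment $u$, and that all earlier formulas are unsatisfiable. Then $A(k,u,\alpha\beta)$ is the unique optimal assignment.

**PROOF:** By (2), the product of the three signs at a cell $(a,b)$ used by $A(k,u,y)$ is $P^t_aQ^t_b\alpha\beta y$. If $y=\alpha\beta$, only cells before $t$ are charged, so the value is $\gamma(k)$. If $y=-\alpha\beta$, cell $t$ is charged, so the value is $\theta(t)>\gamma(k)$. Any other assignment either violates a requirement or selects a later entry. In both cases its value exceeds $\gamma(k)$. □

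### 4.3. Growth of the Costs

For $u\in\{0,1\}^\nu$, let $\psi(u)\in\{0,1\}^d$ have a 1 in coordinate $(I,\tau)$ exactly when $u$ restricts to $\tau$ on $I$. Given an assignment $u_k$ for each entry, define

$$\xi_{t,l}=\big(\psi(u_{t,l,+,+})-\psi(u_{t,l,+,-}),\ \ \psi(u_{t,l,-,-})-\psi(u_{t,l,-,+})\big)\in\mathbb R^{2d}.$$

Call the family $(u_k)$ *balanced* if, for every $t$ and every $\lambda\in\mathbb R^{2d}$, some $l\in[L]$ satisfies $\langle\lambda,\xi_{t,l}\rangle\le0$.

**LEMMA 6:** If the $u_k$ are independent and identically distributed, the family fails to be balanced with probability at most $q^2(L+1)^{2d}2^{-L}$.

**PROOF:** We use the symmetry argument of Wendel [16] and Cover [3]. Fix $t$. The vectors $\xi_{t,1},\dots,\xi_{t,L}$ are independent. Each has the same distribution as its negative, since exchanging the two values of $\beta$ negates it. Thus every vector in $\{\pm1\}^L$ is equally likely to occur as $(\operatorname{sign}\langle\lambda,\xi_{t,l}\rangle)_{l}$ for some $\lambda$.

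An arrangement of $L$ hyperplanes in $\mathbb R^{2d}$ has at most $\sum_{j\le2d}\binom Lj\le(L+1)^{2d}$ open regions, so at most this many sign vectors occur. The all-positive vector therefore occurs with probability at most $(L+1)^{2d}2^{-L}$. Now sum over $t$. □

The next lemma produces a chain of inequalities of the kind that forces large weights in threshold functions (see Beigel [2]). Its main step is the elimination of the linking costs.

**LEMMA 7:** Let $u_k$ satisfy $\varphi_k$ for each $k$, and let $(u_k)$ be balanced. Suppose that $H$ is quadratic and that

$$\Delta_k:=H\big(A(k,u_k,-\alpha\beta)\big)-H\big(A(k,u_k,\alpha\beta)\big)>0\tag{3}$$

for every entry $k=(t,l,\alpha,\beta)$. Then some table $H_{vv'}$ has an entry of absolute value at least $2^{q(q-2)/2}/8$.

**PROOF:** Let $H[a,\sigma_1,\sigma_2;b,\sigma_3]$ be the table entry for the $X$ value $(a,\sigma_1,\sigma_2)$ and the $Y$ value $(b,\sigma_3)$. Define the integer matrix
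$$w(a,b)=-\sum_{\sigma_1,\sigma_2,\sigma_3\in\{\pm1\}}\sigma_1\sigma_2\sigma_3\,H[a,\sigma_1,\sigma_2;b,\sigma_3].$$

Fix $t$ and $l$, and add (3) over the four choices of $(\alpha,\beta)$. With $k=(t,l,\alpha,\beta)$, this gives

$$0<-\sum_{\alpha,\beta,y\in\{\pm1\}}\alpha\beta y\;H\big(A(k,u_k,y)\big).\tag{4}$$

We evaluate the right side one table at a time. A term that is independent of any one of $\alpha,\beta,y$ cancels. Note that the $Y$ values depend only on $t$ and $y$.

- The constant $H_0$ and the tables involving no $Y$ variable are independent of $y$.
- Tables involving only $Y$ variables are independent of $\beta$. So are those joining a $Y$ variable to $R$ or to a blank $X$ variable.
- Tables joining a $Y$ variable to $C$ are independent of $\alpha$. Those joining a blank $Y$ variable to anything are independent of $y$.
- Consider the tables joining the $Y$ variables to the $T_I$. Their total at $y=-1$ minus their total at $y=+1$ has the form $\langle\lambda_{t,\alpha},\psi(u_k)\rangle$. The vector $\lambda_{t,\alpha}$ does not depend on $l$ or $\beta$, because the row in $T_I$ is $(Q^t,\alpha)$. These tables contribute $\langle\lambda_t,\xi_{t,l}\rangle$, where $\lambda_t=(\lambda_{t,+},\lambda_{t,-})$.
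- By (2), nonblank $X$ and $Y$ variables with indices $a$ and $b$ contribute
$$-\sum_{\alpha,\beta,y}\alpha\beta y\,H[a,\alpha,P^t_a\beta;b,Q^t_by]=P^t_aQ^t_b\,w(a,b).$$

Hence (4) becomes
$$(P^t)^{\mathsf T}wQ^t+\langle\lambda_t,\xi_{t,l}\rangle>0\qquad\text{for every }l\in[L].$$
Since the family is balanced, the second term is nonpositive for some $l$. Therefore $(P^t)^{\mathsf T}wQ^t>0$ for every $t$.

The table in Section 4.2 now gives $1\le w_1<w_2<\cdots<w_{q^2}$. For $t=(b-1)q+i$ with $i\ge3$, it also gives
$$w_t>w_{t-1}+w_{t-2}>2w_{t-2}.$$
Each of the $q$ values of $b$ accounts for $\lfloor(q-1)/2\rfloor$ doublings, so $w_{q^2}\ge2^{q(q-2)/2}$. This number is a signed sum of eight table entries. □

### 4.4. Proof of the Lower Bound

Lemma 5 yields (3) only for the first satisfiable formula, while Lemma 7 needs it for all of them. The gap closes because an efficient construction cannot tell which formula is the first satisfiable one.

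Let $\mathcal U$ be the set of formulas on $\nu$ variables with exactly one satisfying assignment, and let $\mathcal N$ be the set of unsatisfiable ones. A *separator* is a circuit that accepts every member of $\mathcal U$ and rejects every member of $\mathcal N$. The following is a standard minimax and sampling argument; see Lipton and Young [11].

**LEMMA 8:** Let $\zeta\ge d$ and $0<\eta<1$. Either there is a separator of size polynomial in $\zeta/\eta$, or there are distributions $\mu_1$ on $\mathcal U$ and $\mu_0$ on $\mathcal N$ such that every circuit $D$ of size at most $\zeta$ satisfies
$$\Pr_{\mu_1}[D=1]\le\Pr_{\mu_0}[D=1]+\eta.$$

**PROOF:** Consider the zero-sum game in which the maximizer picks $D$, the minimizer picks $(\varphi,\varphi')\in\mathcal U\times\mathcal N$, and the payoff is $D(\varphi)-D(\varphi')$. If the value is at most $\eta$, take the marginals of an optimal strategy for the minimizer.

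Otherwise there is a random circuit whose acceptance probability on any member of $\mathcal U$ exceeds that on any member of $\mathcal N$ by more than $\eta$. By Hoeffding's inequality, some sample of $O(d/\eta^2)$ circuits approximates these probabilities within $\eta/3$ on all $2^d$ inputs. Comparing the number of accepting circuits with a fixed threshold gives a separator. □

**LEMMA 9:** Let $\nu$ be sufficiently large, and let $m$ be a possible size for one of the three problems with $\nu^{14}\le m\le2^\nu$. Suppose that a circuit $\Gamma$ maps every instance of size $m$ with integer costs in $[0,m^2]$ to an exact $h$ with $\log\|h\|\le m^2/\nu^{27}$. Then there is a separator of size polynomial in $m$ and the size of $\Gamma$.

**PROOF:** Let $q$ be the largest multiple of 3 not exceeding $m/\nu^{13}$. We have $V\le\nu^3$ and $L\le2\nu^6$. For large $\nu$, it follows that
$$m\ge81V^2,\qquad 6Lq\le\frac{m}{9V^2},\qquad M\le m^2.$$
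Thus Lemma 4 turns any list $(\varphi_k)$ into an input for $\Gamma$. Let $h$ be the output and put $H(A)=h(S(A))$. Whenever $\varphi_k\in\mathcal U$, let $u_k$ be its satisfying assignment and define $\Delta_k$ as in (3). Lemmas 4 and 5, with the exactness of $h$, give

$$\varphi_k\in\mathcal U\ \text{ and }\ \varphi_j\in\mathcal N\text{ for all }j<k\quad\Longrightarrow\quad\Delta_k>0.\tag{5}$$

Take $j<k$ and fix every formula except $\varphi_j$, with $\varphi_k\in\mathcal U$. This fixes $u_k$ and the two feasible solutions compared in $\Delta_k$. A circuit with input $\varphi_j$ can therefore decide whether $\Delta_k\le0$: it builds the instance, applies $\Gamma$, and compares two sums. The sizes of all these circuits have a common bound $\zeta\geq d$ that is polynomial in $m$ and the size of $\Gamma$.

Apply Lemma 8 with this $\zeta$ and $\eta=N^{-2}$. If it supplies a separator, we are done. Otherwise, draw all the $\varphi_k$ independently from $\mu_1$.

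We use a hybrid argument [6]. Fix $k$ and replace the formulas before $\varphi_k$, one at a time, by independent samples from $\mu_0$. Conditioning on the other formulas shows that each replacement lowers $\Pr[\Delta_k\le0]$ by at most $\eta$. After the last replacement this probability is zero, by (5). So in the original list, the probability that some $\Delta_k$ is nonpositive is at most
$$\eta\binom N2<\frac12.$$

By Lemma 6, the family $(u_k)$ fails to be balanced with probability at most $4^\nu(d^2+1)^{2d}2^{-d^2}$, which is less than $1/2$ for large $\nu$. Some list therefore meets all the hypotheses of Lemma 7. For that list, Lemma 4(b) gives
$$\log\|h\|\ \ge\ \frac{q(q-2)}2-\log(8m^2)\ \ge\ \frac{m^2}{4\nu^{26}}-2\nu-3\ >\ \frac{m^2}{\nu^{27}}.$$
The last two inequalities hold for large $\nu$ because $m/\nu^{13}\ge\nu$. This contradicts the assumption on $\Gamma$. □

**PROOF OF THEOREM 2:** Each of the three problems has a possible size between $x$ and $4x$ for every large $x$.

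For (a), put $c=\max\{14,27/\epsilon\}$ and choose $m\in[\nu^c,4\nu^c]$. Then $m^{2-\epsilon}\le m^2/\nu^{27}$. Lemma 9 gives separators of size polynomial in $\nu$.

For (b), take $0<\delta<1$, put $c=27/\delta$, and choose $m\in[2^{\nu^\delta},4\cdot2^{\nu^\delta}]$. Then $(\log m)^c\ge\nu^{27}$. Lemma 9 gives separators of size $2^{O(\nu^\delta)}$.

Valiant and Vazirani [15] gave a randomized polynomial time map on instances of satisfiability that preserves unsatisfiability and turns a satisfiable instance into a uniquely satisfiable one with inverse polynomial probability. Its output can be put into our format without changing the number of satisfying assignments. To do so, introduce variables for the gates, replace each short clause by its extensions to a triple of variables, and pad with variables forced to be zero. The resulting $\nu$ is polynomial in the input length.

Apply a separator to polynomially many independent outputs, and accept if any is accepted. With enough repetitions, one fixed choice of the random bits works for all inputs of a given length [1]. We obtain circuits for satisfiability of polynomial size in case (a). In case (b), since $\delta$ is arbitrary, we obtain the stated bound for every problem in NP. □

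## 5. LINKAGES WITH COST REDUCTION

A method that shrinks the costs of a minsum problem could be applied to the costs of Lemma 1(b). Our theorems therefore limit such methods too. Call a replacement objective on the same variables *optimum-preserving* if each of its minimizers is a minimizer of the original objective, as in [12].

**COROLLARY 10:** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no $\epsilon>0$ for which a polynomial time algorithm finds, for every QUBO instance with $m$ variables, an optimum-preserving quadratic objective with integer coefficients of absolute value at most $2^{m^{2-\epsilon}}$. The same holds for the QSP on spanning trees of $K_n$ and on perfect matchings of $K_{n,n}$. In all cases the input coefficients may be restricted to integers of $O(m^2)$ bits.

**PROOF:** For trees and matchings, combine Lemma 1(b) with Theorem 2(a).

For QUBO, take a CQBP instance with cardinality $r$ and the costs $h$ of Lemma 1(b). Every 0–1 minimizer of
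$$\sum_{i<j}h(\{i,j\})x_ix_j+2^{m^2}\Big(\sum_ix_i-r\Big)^2$$
has cardinality $r$ and is optimal for the CQBP. Suppose the algorithm replaces this objective by $c_0+\sum_ic_ix_i+\sum_{i<j}c_{ij}x_ix_j$. Define
$$h'(\{i,j\})=(r-1)c_{ij}+c_i+c_j.$$
On sets of cardinality $r$, $h'(S)$ is $r-1$ times the new objective, up to an additive constant. All minimizers of the new objective have cardinality $r$, so they are precisely the feasible minimizers of $h'$. Hence $h'$ is exact. Since $\|h'\|\le(m+1)2^{m^{2-\epsilon}}$, Theorem 2(a) applies with a smaller $\epsilon$. □

The small weights found in [7] for bipartite vertex cover likewise have no efficient counterpart for general graphs, unless $\mathrm P=\mathrm{NP}$.

**COROLLARY 11:** Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds optimum-preserving integer weights in $[1,2^{m/9}]$ for every weighted vertex cover instance with $m$ nodes, for all large $m$.

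**PROOF:** Take an instance from Theorem 3 whose nodes are partitioned into $r$ cliques. Sort the nodes by $f$ and give the $i$th node weight $2^m-2^{i-1}$. If the instance is feasible, every independent set of maximum weight has cardinality $r$ and is bottleneck optimal. These sets are the complements of the minimum weight vertex covers. Negating any optimum-preserving weights therefore gives exact costs, and Theorem 3 applies. □

## 6. CONCLUSION

We determined, up to a factor $m^{\epsilon}$ and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, how many bits an efficient construction needs to turn QBST, QBAP, or CQBP into one minsum problem on the same feasible solutions. The powers of two of Lemma 1(b) are nearly optimal in the worst case, even though exact 0–1 costs exist. A second, adaptive minsum problem lowers the requirement to $O(m\log m)$ bits.

Our bound does not cover formulations that add elements or change the feasible family. Nor does it cover algorithms that output several cost functions, only one of which need be exact. The tradeoffs in those settings remain open, as does the question whether $\mathrm P\ne\mathrm{NP}$ suffices for the quadratic bound against polynomial time algorithms.
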